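# Density-on-scalar Single-index Quantile Regression on Sufficiently Rich Finite Designs: Identification and Root-n Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-index models are usually identified through a continuously distributed covariate. This paper shows that density-on-scalar single-index quantile regression can do without one. We assume known smoothness bounds, a positive first slope, a link that is not constant on any interval, and coefficient functions whose variation is neither a pure shift nor a pure rescaling of one fixed index. Every sufficiently dense finite set of covariate values then identifies the coefficient functions exactly, and identifies the link on the range of the index. The required density comes from a compactness argument and is not explicit. With the design held fixed and under regularity conditions on the errors, both functions are estimable uniformly at the root-$n$ rate. We obtain Gaussian limits and simultaneous confidence bands for the coefficients, and for the link on compact sets of levels that the index crosses transversally. For nonconstant pure shifts and pure rescalings, arbitrarily dense designs can fail. For coefficients of fixed shape and amplitude $\ell$, the number of uniformly drawn design points needed for identification is of order $\ell^{-1/2}$ in every fixed dimension.

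**Keywords:** Density function; Discrete covariates; Identification; Single-index; Quantile regression.

## 1 Introduction

When images cannot be aligned across subjects, the distribution of their pixel intensities can still be compared. Zhou et al. (2022) apply the log quantile density (LQD) transformation of Petersen & Müller (2016) to these distributions. They model a conditional quantile of the resulting curve as $g(x^\top\beta(s))$, with $g$ and $\beta$ unknown, and develop root-$n$ inference for both.

Clinical covariates, such as age in years or a severity score, often take finitely many values. This is a basic obstacle for single-index models. With a scalar response and finitely many distinct index values, a small change in the coefficients can be absorbed by the link (Bierens & Hartog 1988, Horowitz 2009). The obstacle is visible in Theorem 1 of Zhou et al. (2022). The matrix inverted there contains the factor $x-\mathbb E\{x\mid x^\top\beta(s)\}$, which is zero whenever the index separates the design points.

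Two kinds of approaches are available. The first retains some continuity in the covariates (Ichimura 1993, Horowitz & Härdle 1996, Balabdaoui et al. 2023). Methods for functional responses likewise smooth over the index (Jiang & Wang 2011, Luo et al. 2016, Li et al. 2017). The binary-response conditions of Liu et al. (2026) admit a discrete support if it separates every two candidate directions, which a finite support cannot do for a continuum of directions. The second approach accepts bounds in place of point identification (Horowitz 2009).

The aim of this paper is to show that variation of $\beta(s)$ in $s$ can replace continuity of the covariates. Each design point traces a curve of index values. When two curves reach the same value at different arguments, the link cancels and a linear equation for $\beta$ remains. We prove that, on a sufficiently rich design, finitely many families of such equations determine $\beta$ in a Lipschitz way. No two curves need to cross, and no rounding bias remains. We also determine which nonconstant coefficient functions have this property and how many random design points they need.

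Iterated matching maps were used for identification with discrete instruments by Torgovitsky (2015) and D'Haultfœuille & Février (2015). Uniqueness for Cauchy-type equations restricted to a curve is studied by Sablik (1990) and, following Paneah, by Shalit (2005). Root-$n$ inference needs more than uniqueness: it needs stability in a norm weak enough to contain a quantile process. Our main step is such an inequality at half a derivative. Its proof uses defect measures in the manner of Tartar (1990) and Gérard (1991). We pass to the uniform norm through the theorem of Shneiberg (1974), applied to a nonlocal form as in Auscher et al. (2019).

## 2 Methods

### 2.1 The model on a finite design

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, where $y_i$ is the LQD transform of the $i$-th estimated density. The covariate takes each value $x$ of a finite set $\mathcal D\subset[0,1]^p$ with probability $\pi_x>0$. Write $\bar x=(1,x^\top)^\top$, $\beta=(\beta_0,\dots,\beta_p)^\top$ and $e_0=(1,0,\dots,0)^\top$. Dots denote derivatives. The model is

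$$y_i(s)=g(\bar x_i^\top\beta(s))+\eta_i(s),\qquad \mathbb P\{\eta_i(s)\le0\mid x_i\}=\tau,\qquad s\in[0,1].\tag{1}$$

The link is shared across $s$, so one location and one scale must be fixed:

$$\textstyle\int_0^1\beta_0=0,\qquad\int_0^1\beta_1=1.\tag{2}$$

After a constant rescaling, the parametrization of Zhou et al. (2022) is the case where $\beta_0=0$ and $|\beta(s)|$ is constant.

For a known $M$, let $\Theta_M$ consist of the pairs $(\beta,g)$ that satisfy (2) and $\beta_1\ge1/M$, and for which $|\beta|$, $|\dot\beta|$, $|g(0)|$, $|\dot g|$ and the Lipschitz constants of $\dot\beta$ and $\dot g$ are at most $M$. This set is compact under local $C^1$ convergence. Put $z_x=\bar x^\top\beta$ and $m_x=g(z_x)$, and define

$$\mathcal Z=\{z_x(s):x\in\mathcal D,\ 0\le s\le1\},\qquad \mathcal Z^\circ=\{z_x(s):x\in\mathcal D,\ 0<s<1,\ \dot z_x(s)\ne0\}.$$

We call $\beta$ *identified* if every pair in $\Theta_M$ with the same curves $(m_x)_{x\in\mathcal D}$ has the same $\beta$.

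To separate shape from amplitude, fix $(b+\gamma,g)\in\Theta_M$ with $b$ constant and $\int\gamma=0$, and let

$$\beta(s)=b+\ell\gamma(s),\qquad0<\ell\le1.$$

Every pair in $\Theta_M$ has this form with $\ell=1$. Let $R=2\max|\bar x^\top\gamma(s)|$, with the maximum over $x\in[0,1]^p$ and $s\in[0,1]$. A triple $(x,x',u)$ is *admissible* if

$$x,x'\in[0,1]^p,\qquad|u|\le R,\qquad(\bar x'-\bar x)^\top b=\ell u.$$

The design is **$\delta$-rich** if every admissible triple is within distance $\delta$ of a triple $(x,x',(\bar x'-\bar x)^\top b/\ell)$ with $x,x'\in\mathcal D$. In particular, any design that is $c\ell$-dense in the cube is $\delta$-rich, for a constant $c=c(\delta,b)>0$.

We write $\|\cdot\|_\sigma$ for the norm of the Hölder space $C^\sigma$. We also use

$$\|f\|_*=\|f\|_\infty+\sup_{s\ne r}\frac{|f(s)-f(r)|}{\omega(|s-r|)},\qquad\omega(t)=\sqrt t\log(e^2/t).$$

The closed balls of this norm are compact in $C^\sigma$ for every $\sigma<1/2$.

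### 2.2 Estimation procedure

A *match* for $\beta$ consists of points $x,x'\in\mathcal D$, a compact interval $S$, and a $C^1$ map $\theta:S\to(0,1)$ with $z_{x'}\circ\theta=z_x$ and $\dot z_{x'}\circ\theta\ne0$ on $S$. For a family $f=(f_x)$ and a vector function $U$, a match defines

$$\Delta f=f_x-f_{x'}\circ\theta,\qquad TU=\bar x^\top U-\bar x'^\top U\circ\theta\qquad\text{on }S.$$

Thus $\Delta m=0$ and $T\beta=Te_0=0$.

A *chart* consists of a $C^1$-open set $\mathcal N$ of curves satisfying (2), an exponent $\sigma\in(0,1/2)$, and a finite list of matches $(x_k,x_k',S_k,\theta_k)$ for each $\beta\in\mathcal N$. Only $\theta_k$ depends on $\beta$, and it does so continuously in $C^1$. The chart also carries uniformly bounded linear maps $\mathcal R_\beta:\prod_kC^\sigma(S_k)\to C[0,1]^{p+1}$ with two properties.

- **(R1)** $\mathcal R_\beta\{T_kU\}_k=U$ for all $U\in C^\sigma$ with $\int U_0=\int U_1=0$.
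- **(R2)** If $\beta_j\to\beta$ in $\mathcal N$, and $D_j\to D$ uniformly with bounded $C^\sigma$ norms, then $\mathcal R_{\beta_j}D_j\to\mathcal R_\beta D$ uniformly.

The chart is *valid* for $(\beta,g)$ if $\beta\in\mathcal N$ and $\dot g(z_{x_k})\ne0$ on every $S_k$. Validity is an open condition in the separable space $\Theta_M$. Given $\mathcal D$, we can therefore fix a sequence of charts that covers every pair having a valid chart. The procedure has three steps.

In step (i), take a dyadic grid of spacing $2^{-J}\asymp n^{-1/3}$. At each grid point, compute the sample $\tau$-quantile of the $y_i$ with $x_i=x$. Let $\hat m_x$ be the linear interpolant.

In step (ii), compute a pilot $(\tilde\beta,\tilde g)$ that minimizes $\max_x\|\hat m_x-g(\bar x^\top\beta)\|_*$ over $\Theta_M$. Tildes mark quantities evaluated at this pair.

In step (iii), take the first chart that contains the $C^1$ ball of radius $1/\log n$ about $\tilde\beta$ and has $|\dot{\tilde g}(\tilde z_{x_k})|\ge1/\log n$ on every $S_k$. Set

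$$\hat\beta=\tilde\beta+\mathcal R_{\tilde\beta}\left\{\frac{\tilde\Delta_k\hat m}{\dot{\tilde g}(\tilde z_{x_k})}\right\}_k,\qquad \hat g=\tilde g+\frac{\mathcal S_{\tilde\beta}\{\hat m_x-\tilde g(\bar x^\top\hat\beta)\}_x}{\mathcal S_{\tilde\beta}1},\tag{3}$$

where

$$\mathcal S_\beta f(z)=\sum_{x\in\mathcal D}\ \sum_{s:\,z_x(s)=z}s(1-s)\,\dot z_x(s)^2f_x(s).$$

Wherever (3) is undefined, keep the pilot.

### 2.3 Inference procedure

Let $\psi$ be either $\mathbf C\beta$ on $[0,1]$, for a fixed matrix $\mathbf C$, or $g$ on a compact set $\mathcal J\subset\mathcal Z^\circ$. Let $\hat\psi$ be the corresponding estimator from (3).

- Choose $n_0\to\infty$ with $n_0/n\to0$, and recompute the estimator $\hat\psi^*$ on each subsample of $n_0$ subjects.
- Let $\hat c_\alpha$ be the $1-\alpha$ quantile of the values $\sqrt{n_0}\|\hat\psi^*-\hat\psi\|_\infty$.
- Report the band $\hat\psi\pm\hat c_\alpha/\sqrt n$.

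The hypothesis $\mathbf C\beta(s)=c(s)$ for all $s$ is rejected when $c$ leaves the band.

## 3 Asymptotic properties

We first treat identification and then the procedures of Section 2. All proofs are in the Supplementary Material.

**Assumption 1.** (a) The link $g$ is not constant on any interval. (b) There are no constants $c_0,c_1$ and scalar function $a$ such that $\gamma(s)=a(s)(c_0e_0+c_1b)$.

Part (b) excludes exactly the pure shifts $z_x(s)=\bar x^\top b+a(s)$ and the pure rescalings $z_x(s)=z^*+a(s)(\bar x^\top b-z^*)$. In the parametrization of Zhou et al. (2022), it holds for **every nonconstant** $\beta$.

**Assumption 2.** Given $x_i=x$, the error $\eta_i(s)$ has a density $f_x(v;s)$ that is Lipschitz in $(v,s)$, with $f_x(0;s)>0$. Moreover, $\mathbb P\{\eta_i(s)\le0<\eta_i(r)\mid x_i=x\}\le C|s-r|$.

The last condition holds, for example, when the error paths are uniformly Lipschitz.

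**Theorem 1.** *Under Assumption 1, there are $\delta>0$, $\sigma\in(0,1/2)$ and $C<\infty$, depending only on $(b,\gamma,g,M)$, such that the following hold for every $\ell\in(0,1]$ and every $\delta$-rich finite design.*

*(i) There is a valid chart for $(\beta,g)$.*

*(ii) Every $(\tilde\beta,\tilde g)\in\Theta_M$ satisfies*

$$\|\tilde\beta-\beta\|_\infty+\sup_{\mathcal Z}|\tilde g-g|\le C\max_{x\in\mathcal D}\|\tilde m_x-m_x\|_\sigma.\tag{4}$$

*In particular, $\beta$ and the restriction of $g$ to $\mathcal Z$ are identified.*

The next theorem shows that Assumption 1(b) cannot be dropped, and it locates the threshold for random designs.

**Theorem 2.** *Suppose that $(b+\gamma,g)\in\Theta_{M'}$ for some $M'<M$, and that $\gamma\not\equiv0$.*

*(i) If Assumption 1(b) fails, then for every $\ell\in(0,1]$ there are arbitrarily dense finite designs on which $\beta$ is not identified.*

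*(ii) Let Assumption 1 hold, and let $\mathcal D$ consist of $K\ge2$ independent uniform points of $[0,1]^p$. With probability at least $1-C/(K^2\ell)-C/K$, the design is $\delta$-rich for the $\delta$ of Theorem 1. With probability at least $1-CK^2\ell$, $\beta$ is not identified. Here $C$ does not depend on $K$ or $\ell$.*

For the limit laws, let $\mathbb B_x$, $x\in\mathcal D$, be independent centered Gaussian processes with covariances

$$\frac{\mathbb P\{\eta_i(s)\le0,\ \eta_i(r)\le0\mid x_i=x\}-\tau^2}{\pi_xf_x(0;s)f_x(0;r)}.$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. Fix $\ell$ and a design that is $\delta$-rich for the $\delta$ of Theorem 1, and let $n\to\infty$.*

*(i) Uniform rate: $\|\tilde\beta-\beta\|_\infty+\sup_{\mathcal Z}|\tilde g-g|=O_p(n^{-1/2})$.*

*(ii) Weak convergence of $\hat\beta$: in $C[0,1]^{p+1}$,*

$$\sqrt n(\hat\beta-\beta)\Rightarrow\mathbb G_1=\mathcal R_\beta\{\Delta_k\mathbb B/\dot g(z_{x_k})\}_k,$$

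*where the chart is the first one valid for $(\beta,g)$.*

*(iii) Weak convergence of $\hat g$: in $C(\mathcal J)$, for every compact $\mathcal J\subset\mathcal Z^\circ$,*

$$\sqrt n(\hat g-g)\Rightarrow\mathbb G_2=\mathcal S_\beta\{\mathbb B_x-\dot g(z_x)\bar x^\top\mathbb G_1\}_x\big/\mathcal S_\beta1.$$

*Both limits are centered Gaussian processes.*

**Theorem 4.** *Under the conditions of Theorem 3, suppose that the limit $\mathbf C\mathbb G_1$ or $\mathbb G_2$ corresponding to $\psi$ is not identically zero. Then the band of Section 2.3 has simultaneous coverage tending to $1-\alpha$. The associated test has asymptotic level $\alpha$ and is consistent.*

## 4 Examples

**The simulation model of Zhou et al. (2022).** There $\beta(s)$ is the unit vector along $(1+s^2,(1-s)^2)$, and $g(z)=\sin2z+2\cos(2+z)$. Assumption 1 holds. For any sufficiently large fixed $M$, the model therefore stays exactly identified when the two covariates are restricted to a sufficiently fine grid.

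**Other responses.** Step (i) may use cell averages of any bounded process $\xi_i$ with conditional mean $m_x$ and $\mathbb E|\xi_i(s)-\xi_i(r)|^2\le C|s-r|$. The proof of Lemma 5 covers this case, so Theorems 3 and 4 hold with this condition in place of Assumption 2, and with covariance $\operatorname{cov}\{\xi_i(s),\xi_i(r)\mid x_i=x\}/\pi_x$ for $\mathbb B_x$. Bounded, uniformly Lipschitz quantile functions give a single-index model for conditional Wasserstein barycenters. The choice $\xi_i(s)=\mathbb I(Y_i\le s)$ gives distribution regression for a scalar response (Chernozhukov et al. 2013), here with an unknown link.

## 5 Discussion

The information used here comes from comparing different values of $s$, which a pointwise estimating equation cannot do. The choice of norm also matters. At $\sigma$ derivatives, the key relation (9) below would read $Q|V'|^{2\sigma}=Q'|V|^{2\sigma}$. This has nonzero nonnegative solutions at $\sigma=0$ and $\sigma=1$, so the argument fails in $L^2$ and $H^1$. It succeeds at $\sigma=1/2$, which is also the limiting regularity of a quantile process.

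The results have several limitations. The constant $\delta$ and the charts come from compactness, so step (iii) establishes the existence of an estimator and is not yet a practical algorithm. The design is fixed as $n$ grows, every covariate must be recorded finely enough, and we make no efficiency claim. As in Zhou et al. (2022), the model is imposed on the estimated densities. A computable certificate for a given coarse design would be a useful next step.

## SUPPLEMENTARY MATERIAL

### S1 Ideal matches

In S1 and S2, Assumption 1 holds and $\ell\in[0,1]$ is fixed. We include $\ell=0$ in order to obtain constants that are uniform in $\ell$.

An *ideal match* consists of an admissible triple $(x,x',u)$ with $x,x'\in(0,1)^p$, a compact interval $S$, and a $C^1$ map $\theta:S\to(0,1)$ such that, on $S$,

$$\bar x'^\top\gamma\circ\theta=\bar x^\top\gamma-u,\qquad\bar x'^\top\dot\gamma\circ\theta\ne0,\qquad\dot g(z_x)\ne0.\tag{5}$$

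Then $z_{x'}\circ\theta=z_x$, although the two points need not belong to $\mathcal D$. By the inverse function theorem, the equation in (5) remains solvable on $S$ after small changes in $(x,x',u)$ and small $C^1$ changes in $\gamma$. Its solution changes continuously in $C^1$.

For times $s,s'$, define the linear space

$$\mathcal P(s,s')=\{(v,v')\in\mathbb R^{p+1}\times\mathbb R^{p+1}:v_0=v_0',\ v^\top\beta(s)=v'^\top\beta(s')\}.$$

Its orthogonal complement is spanned by $(e_0,-e_0)$ and $(\beta(s),-\beta(s'))$. Since $\beta_1>0$, the vectors $e_0$ and $\beta(s)$ are independent, and $\mathcal P$ projects onto each factor. On $\mathcal P$ we use the linear forms

$$V=v^\top\dot\gamma(s),\qquad V'=v'^\top\dot\gamma(s').$$

Let $\mathcal O(s,s')$ be the set of $(\bar x,\bar x')\in\mathcal P$ with $x,x'\in(0,1)^p$ and $\dot g(z_x(s))\ne0$. It is open in the slice $\{v_0=1\}$ of $\mathcal P$. A homogeneous polynomial that vanishes on a nonempty open part of $\mathcal O$ therefore vanishes on $\mathcal P$.

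Write $s\sim s'$ if $\mathcal O(s,s')\ne\emptyset$. By Assumption 1(a), this means that the open intervals $\{z_x(s):x\in(0,1)^p\}$ and $\{z_x(s'):x\in(0,1)^p\}$ intersect. The relation is symmetric and open, and it holds whenever $|\gamma(s)-\gamma(s')|$ is below a fixed positive number.

Call $s$ *regular* if $0<s<1$ and $\dot\gamma(s)\ne0$. Suppose that $s\sim s'$ and $s'$ is regular. Each pair in $\mathcal O$ with $V'\ne0$ gives an ideal match on a neighborhood of $s$, with

$$u=\bar x^\top\gamma(s)-\bar x'^\top\gamma(s'),\qquad\theta(s)=s',\qquad\dot\theta(s)=V/V'.\tag{6}$$

The vectors $\bar x$ so obtained span $\mathbb R^{p+1}$. If $s$ is also regular, they still span when we require $V\ne0$.

**Lemma 1.** *(a) Every time is related to a regular time. Any two regular times are joined by a finite $\sim$-chain of regular times.*

*(b) There are disjoint compact intervals $\Omega_1,\Omega_2$ of regular times, with rational endpoints and positive lengths, such that for all $s\in\Omega_1$ and $s'\in\Omega_2$ we have $s\sim s'$ and $V,V'$ are linearly independent on $\mathcal P(s,s')$.*

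*Proof.* The curve $\gamma$ is nonconstant, and it is constant on any interval without regular times. Its values at regular times are therefore dense in the connected set $\gamma([0,1])$. This proves (a).

For (b), by openness it suffices to find one related regular pair for which $V,V'$ are independent. Suppose there is none. For every related regular pair, we then have $(\dot\gamma(s),-\lambda\dot\gamma(s'))\in\mathcal P^\perp$ for some $\lambda\ne0$. Hence

$$\dot\gamma(s)=c_0e_0+c_1\beta(s),\qquad\lambda\dot\gamma(s')=c_0e_0+c_1\beta(s').$$

The ratio $c_0:c_1$ is determined by either time, so by (a) it is the same at all regular times. Fix $c_0,c_1$ in this ratio and put $w=c_0e_0+c_1\beta$, which never vanishes. Then $\dot\gamma=\rho w$ for a continuous scalar function $\rho$, and $\dot w=c_1\ell\rho w$. Thus $w(s)$ is a positive multiple of $w(0)$, and hence of $\int w=c_0e_0+c_1b$. Since $\int\gamma=0$, this contradicts Assumption 1(b). ∎

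### S2 The half-derivative inequality

For an interval $S$, let $H(S)$ be the Hilbert space with

$$\|f\|_{H(S)}^2=\|f\|_{L^2(S)}^2+[f]_S^2,\qquad[f]_S^2=\iint_{S^2}\frac{|f(s)-f(r)|^2}{|s-r|^2}\,ds\,dr.$$

Put $\Omega=\Omega_1\cup\Omega_2$. Function spaces on $\Omega$ are direct sums over the two intervals. Let $\Lambda U=(\int_\Omega U_0,\int_\Omega U_1)$.

A *core match* is an ideal match with $\dot\theta\ne0$, whose interval $S$ has rational endpoints, lies in one $\Omega_i$, and is mapped into the interior of the other.

**Lemma 2.** *There are finitely many core matches and an $\varepsilon>0$ with the following property. If each $(x_k,x_k',\theta_k)$ is perturbed by at most $\varepsilon$, with $\theta_k$ measured in $C^1(S_k)$, then the perturbed operators satisfy*

$$\varepsilon\|U\|_{H(\Omega)}^2\le\sum_k\|T_kU\|_{H(S_k)}^2+|\Lambda U|^2\qquad\text{for all }U\in H(\Omega)^{p+1}.\tag{7}$$

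*Proof.* Take a sequence of core matches that is dense, for each interval $S$, among the core matches on $S$. Suppose the lemma fails. For every $j$, there are then perturbations of size at most $1/j$ of the first $j$ matches, and a function $U_j$ with $\|U_j\|_{H(\Omega)}=1$, for which the right side of (7) is at most $1/j$.

It follows that $\Lambda U_j\to0$. It also follows that every core match is a limit of data $(x_j,x_j',\theta_j)$ whose operators satisfy $\|T^{(j)}U_j\|_{H(S)}\to0$.

*Step 1: the $L^2$ limit is zero.* By compact embedding, a subsequence of $U_j$ converges in $L^2$ to some $U$. Then $TU=0$ almost everywhere for every core match.

Let $s\in\Omega_1$ and $s'\in\Omega_2$ be interior Lebesgue points of $U$. The matches (6) with $VV'\ne0$ are $C^1$ diffeomorphisms, so they give $\bar x^\top U(s)=\bar x'^\top U(s')$. Hence $(U(s),-U(s'))\in\mathcal P^\perp$, that is,

$$U(s)=c_0e_0+c_1\beta(s),\qquad U(s')=c_0e_0+c_1\beta(s').$$

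Either time determines $(c_0,c_1)$, so these constants are the same for all such pairs. Now $\Lambda U=0$ and $\beta_1>0$ force $U=0$.

*Step 2: the energy concentrates on the diagonal.* On $\Omega_1^2\cup\Omega_2^2$, define the positive semidefinite matrix measures

$$d\nu_j=\frac{\{U_j(s)-U_j(r)\}\{U_j(s)-U_j(r)\}^\top}{|s-r|^2}\,ds\,dr.$$

Their total traces tend to one. Their traces on $\{|s-r|>t\}$ are at most $4t^{-2}\|U_j\|_{L^2}^2$, which tends to zero. A subsequence therefore converges weakly to a measure on the diagonal. We regard the limit as a measure $\nu$ on $\Omega$, with $\operatorname{tr}\nu(\Omega)=1$.

Fix a core match and an interval $O$, open relative to $\Omega$, with $\bar O\subset S$. We claim that

$$\bar x^\top\nu(O)\bar x\le\bar x'^\top\nu(\theta(\bar O))\bar x'.\tag{8}$$

By the portmanteau theorem, the left side is at most $\liminf[\bar x_j^\top U_j]_{\bar O}^2$. Since $T^{(j)}U_j\to0$, this equals $\liminf[\bar x_j'^\top U_j\circ\theta_j]_{\bar O}^2$. A change of variables writes the last energy as an integral over $\theta_j(\bar O)^2$ against $\bar x_j'^\top\nu_j\bar x_j'$. The weight at $(\theta_j(s),\theta_j(r))$ is

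$$\frac{|\theta_j(s)-\theta_j(r)|^2}{|s-r|^2\,|\dot\theta_j(s)\dot\theta_j(r)|}.$$

Because $\theta_j\to\theta$ in $C^1$, these weights are bounded and tend to one as $|s-r|\to0$, uniformly in large $j$. The upper limit of the energy is thus at most $\bar x'^\top\nu(F)\bar x'$ for every closed neighborhood $F$ of $\theta(\bar O)$. Shrinking $F$ proves (8).

*Step 3: the density of $\nu$ vanishes.* Let $G$ be the set of interior points $s$ at which $\nu(I)/|I|$ has a finite limit $N(s)$ as intervals $I\ni s$ shrink. By Lebesgue's theorem, $G$ has full measure in $\Omega$.

Fix $s\in G\cap\Omega_1$ and $s'\in G\cap\Omega_2$. On $\mathcal P(s,s')$, define the nonnegative quadratic forms $Q=v^\top N(s)v$ and $Q'=v'^\top N(s')v'$. Apply (8) to the matches (6), let $O$ shrink to $s$, and then exchange the two times. On the part of $\mathcal O$ where $VV'\ne0$, we obtain

$$Q\,|V'|=Q'\,|V|.\tag{9}$$

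For one choice of sign, $QV'=\pm Q'V$ holds on an open part of $\mathcal O$, and hence on all of $\mathcal P$.

Since $V$ and $V'$ are independent, $V$ divides $Q$ and $V'$ divides $Q'$. A nonnegative quadratic form divisible by a real linear form is a multiple of its square. Thus $Q=cV^2$ and $Q'=c'V'^2$. This gives $cV=\pm c'V'$, so $c=c'=0$. Since $\mathcal P$ projects onto both factors, $N=0$ on $G$.

*Step 4: the whole measure vanishes.* Let $s$ be any point of $\Omega$, and take $s'\in G$ in the other interval. Apply (8) to $p+1$ core matches from $s$ to $s'$ with independent vectors $\bar x$. Since $N(s')=0$, we get $\operatorname{tr}\nu(O)=o(|O|)$ as $O$ shrinks to $s$.

For any $t>0$, the set $\Omega$ is therefore covered by relatively open intervals with $\operatorname{tr}\nu(O)\le t|O|$. A minimal finite subcover has multiplicity at most two, so $\operatorname{tr}\nu(\Omega)\le2t$. This contradicts Step 2. ∎

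### S3 Construction of charts

**Lemma 3.** *Under Assumption 1, there are $\delta_1,c,C>0$ and $\sigma\in(0,1/2)$ with the following property. For every $\ell\in(0,1]$ and every $\delta_1$-rich design, some chart of exponent $\sigma$ contains $\beta$ and satisfies $\|\mathcal R_\beta\|\le C$, $|\dot\theta_k|\le C$ and $|\dot g(z_{x_k})|\ge c$ on $S_k$.*

*Proof.* Fix $\ell_0\in[0,1]$ and apply Lemma 2 at $\ell_0$.

*Step 1: uniform recovery on $\Omega$.* For $|\kappa|\le1/8$, let $W_\kappa$ be the Sobolev–Slobodeckij space $W^{a,q}$ with $a=1/2-\kappa$ and $1/q=1/2-2\kappa$. Its norm is given by

$$\|f\|^q=\|f\|_{L^q}^q+\iint|f(s)-f(r)|^q\,|s-r|^{-1-aq}\,ds\,dr.$$

We use the following facts from Triebel (1978). These spaces are reflexive, smooth functions are dense in them, and both they and their duals form complex interpolation scales. We have $W_0=H$. For $\kappa>0$, the space $W_\kappa$ embeds compactly in the continuous functions, and $C^\sigma$ embeds in $W_\kappa$ when $\sigma>1/2-\kappa$.

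By Hölder's inequality, the inner product of $H$ is bounded on $W_\kappa\times W_{-\kappa}$. Composition with a $C^1$ diffeomorphism is bounded on each $W_\kappa$. Hence

$$\langle\mathcal AU,F\rangle=\sum_k\langle T_kU,T_kF\rangle_H+\Lambda U\cdot\Lambda F$$

defines an operator $\mathcal A:W_\kappa\to W_{-\kappa}^*$, bounded uniformly over small perturbations of the core matches. At $\kappa=0$ it has a uniformly bounded inverse, by (7) and the Lax–Milgram lemma.

Shneiberg's theorem concerns an operator that is bounded between the endpoints of two complex interpolation scales and invertible at an interior parameter. It states that the operator is invertible at all nearby parameters. The size of the neighborhood and the bound on the inverses depend only on that parameter, the endpoint norms and the norm of the given inverse (Shneiberg 1974; Auscher et al. 2019, Appendix).

After complexifying, we can thus fix $\kappa>0$ for which $\mathcal A$ has a uniformly bounded inverse. Take $\sigma\in(1/2-\kappa,1/2)$. For inputs $D_k\in C^\sigma(S_k)$, there is a unique $W\in W_\kappa$ such that

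$$\sum_k\langle T_kW-D_k,T_kF\rangle_H+\Lambda W\cdot\Lambda F=0\qquad\text{for all }F\in W_{-\kappa}.\tag{10}$$

It satisfies $\|W\|_\infty\le C\max_k\|D_k\|_\sigma$. If $D_k=T_kU$ with $U\in C^\sigma$ and $\Lambda U=0$, then $W=U$ on $\Omega$.

This solution has the continuity required in (R2). Suppose that the matches converge, and that the inputs converge uniformly with bounded $C^\sigma$ norms. Along a subsequence, the solutions converge weakly in $W_\kappa$ and uniformly. The terms $T_kW-D_k$ are then bounded in $W_\kappa$ and converge uniformly, hence weakly. For fixed $F$, the terms $T_kF$ converge strongly in $W_{-\kappa}$: this is clear for smooth $F$ and extends by density. The limit therefore solves the limiting equation (10), and uniqueness gives convergence of the whole sequence.

*Step 2: extension to $[0,1]$.* Suppose that a linear recovery formula is available near a regular time $s'$, and let $s\sim s'$. Choose $p+1$ ideal matches (6) with independent vectors $\bar x$. Take their common interval to be a neighborhood of $s$ that they map into the interior of the recovered set. The identities

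$$\bar x^\top U=TU+\bar x'^\top U\circ\theta$$

then give a linear recovery formula near $s$.

By Lemma 1(a), finitely many such steps reach any time. Compactness and a continuous partition of unity give one formula on $[0,1]$ that uses finitely many matches. These operations are bounded in the uniform norm, persist under small perturbations, and preserve the continuity in (R2).

*Step 3: passage to the design.* For $\ell$ near $\ell_0$, add $(\ell-\ell_0)u$ to the first coordinate of each $x'$. Since $b_1=1$, the resulting triples are admissible at $\ell$. If the design is rich enough, we can replace them by nearby triples formed from design points, within the tolerance of Steps 1 and 2.

For every $\tilde\beta=b+\ell\tilde\gamma$ that satisfies (2) and is close enough to $\beta$ in $C^1$, solving (5) with $\tilde\gamma$ now gives exact matches for $\tilde\beta$. In particular, $T_ke_0=T_k\tilde\beta=0$.

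Given $U$, choose $c_0,c_1$ with $\Lambda(U-c_0e_0-c_1\tilde\beta)=0$. From the inputs $T_kU$, Steps 1 and 2 return $W=U-c_0e_0-c_1\tilde\beta$. For general inputs, define the output of $\mathcal R_{\tilde\beta}$ to be

$$W-\Big(\int_0^1W_0\Big)e_0-\Big(\int_0^1W_1\Big)\tilde\beta.$$

Property (R1) follows from (2).

All bounds are uniform for $\ell$ near $\ell_0$, including the lower bound on $|\dot g|$ supplied by (5). Cover $[0,1]$ by finitely many such neighborhoods. Taking the smallest $\delta_1$ and $c$, and the largest $C$ and $\sigma$, completes the proof. ∎

### S4 Proofs of Theorems 1 and 2

**Lemma 4.** *Under Assumption 1(a), for every $\varepsilon>0$ there is a $\delta_2>0$ with the following property. If $\ell\in[0,1]$, $\mathcal D$ is $\delta_2$-dense, $(\tilde\beta,\tilde g)\in\Theta_M$ and $\max_x\|\tilde m_x-m_x\|_\infty\le\delta_2$, then $\|\tilde\beta-\beta\|_\infty\le\varepsilon$ and $\sup_{\mathcal Z}|\dot{\tilde g}-\dot g|\le\varepsilon$.*

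*Proof.* By compactness of $[0,1]\times\Theta_M$, it suffices to treat the limiting case, where $\tilde g(\tilde z_x(s))=g(z_x(s))$ for all $s$ and all $x$ in the cube.

Fix $s$ and an interior point $x$ with $\dot g(z_x(s))\ne0$. Differentiating in $x_1$ shows that $\dot{\tilde g}(\tilde z_x(s))\ne0$. Near $(x,s)$ we therefore have $\tilde z=\phi(z)$, where $\phi$ is a local branch of $\tilde g^{-1}\circ g$. Varying $x_1$ shows that $\phi$ is affine. Thus $\tilde\beta=c_0e_0+c_1\beta$ near $s$.

The coefficients $c_0,c_1$ are unique and locally constant in $s$, so they are constant. By (2), $\tilde\beta=\beta$. The two links then agree on the nondegenerate interval swept out by the index, and so do their derivatives. ∎

**Proof of Theorem 1.** Part (i) follows from Lemma 3. For (ii), put $U=\tilde\beta-\beta$ and use the matches of the true $\beta$. Since $\Delta_km=0$ and $T_k\beta=0$,

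$$\Delta_k(\tilde m-m)=w_k\,T_kU,\qquad w_k=\int_0^1\dot{\tilde g}\big(t\tilde z_{x_k}+(1-t)\tilde z_{x_k'}\circ\theta_k\big)\,dt.$$

Choose $\varepsilon$ in Lemma 4 so small that its conclusion implies $|w_k-\dot g(z_{x_k})|\le c/2$. Set $\delta=\min(\delta_1,\delta_2)$. A $\delta$-rich design is $\delta$-dense, as the triples $(x,x,0)$ show.

Let $d=\max_x\|\tilde m_x-m_x\|_\sigma$. If $d>\delta$, then (4) follows from the bounds defining $\Theta_M$. Otherwise $|w_k|\ge c/2$, and $w_k$ has a bounded Lipschitz constant. Hence $\|T_kU\|_\sigma\le Cd$, and (R1) gives $\|U\|_\infty\le Cd$. Finally,

$$|\tilde g(z_x)-g(z_x)|\le|\tilde m_x-m_x|+M|\bar x^\top U|\le Cd.\qquad∎$$

**Proof of Theorem 2.** Both constructions use $\phi=\mathrm{id}+\lambda\chi$, where $\chi$ is smooth and compactly supported and $\lambda\ne0$ is small. We arrange that $\phi(z_x)=\bar x^\top\tilde\beta$ for all $x\in\mathcal D$. The pair $(\tilde\beta,g\circ\phi^{-1})$ then has the same curves $m_x$. After an affine change of index that restores (2), it lies in $\Theta_M$ for small $\lambda$, because $M'<M$.

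(i) Suppose first that $z_x=\bar x^\top b+a(s)$. Choose the design so that $\bar x^\top b\in h\mathbb Z$, and let $\chi(z)=\sin(2\pi z/h)$ on $\mathcal Z$. Then $\phi(z_x)$ has the same form, with $a$ replaced by $a+\lambda\sin(2\pi a/h)$.

Suppose next that $z_x=z^*+a(s)(\bar x^\top b-z^*)$, where $a=\beta_1>0$. Choose the design so that $\log|\bar x^\top b-z^*|\in h\mathbb Z$. On $\mathcal Z$, which omits $z^*$, let

$$\chi(z)=(z-z^*)\sin(2\pi h^{-1}\log|z-z^*|).$$

Again $\phi(z_x)$ has the same form, with $a$ replaced by $a+\lambda a\sin(2\pi h^{-1}\log a)$.

In both cases the design can be made arbitrarily dense by taking $h$ small. Since $a$ is nonconstant, $\mathcal Z$ contains an interval, and $\phi$ is not affine there. The new normalized coefficients therefore differ from $\beta$.

(ii) For uniform $x$, the variable $\bar x^\top b$ has density at most one, because $b_1=1$. With probability at least $1-RK^2\ell$, the intervals $[\bar x^\top b-R\ell/2,\ \bar x^\top b+R\ell/2]$, $x\in\mathcal D$, are therefore disjoint. On the interval belonging to $x$, put $\chi(z)=z-\bar x^\top b$. This gives $\tilde\beta=b+(1+\lambda)\ell\gamma\ne\beta$.

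For richness, parametrize admissible triples by $(x,x_2',\dots,x_p',u)$. The parameter set is convex and bounded, and it contains a ball of fixed radius, uniformly in $\ell$. The map to $(x,x')$ has Jacobian $\ell$.

Fix an admissible triple, and let $E$ be the set of pairs $(x,x')$ whose triples are within $\delta/2$ of it. By the preceding paragraph, $E$ has volume at least $c\ell$. Its sections for fixed $x$ or fixed $x'$ have volume at most $\delta\ell$. The number of ordered pairs of distinct design points in $E$ thus has mean at least $cK(K-1)\ell$ and variance at most $C(K^2\ell+K^3\ell^2)$. By Chebyshev's inequality, it is zero with probability at most $C/(K^2\ell)+C/K$. A union bound over a $\delta/2$-net of admissible triples, whose size is bounded uniformly in $\ell$, completes the proof. ∎

### S5 Proofs of Theorems 3 and 4

**Lemma 5.** *Under Assumption 2, $\|\hat m_x-m_x\|_*=O_p(n^{-1/2})$. Moreover, $\sqrt n(\hat m-m)\Rightarrow\mathbb B$ in $C^\sigma$ for every $\sigma<1/2$.*

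*Proof.* Condition on the covariates, and consider a cell of size $n_x\sim\pi_xn$. We use the argument of Bahadur (1966), with Bernstein's inequality and a union bound over the grid.

With probability tending to one, all the sample quantiles of the errors lie within $a_n=C\sqrt{\log n/n}$ of zero. On $[-a_n,a_n]$, the centered empirical distribution functions oscillate by $O_p(\sqrt{a_n\log n/n})$, as follows by using a mesh $1/n$ and monotonicity. Uniformly over the grid, therefore,

$$\hat m_x(s)-m_x(s)=\frac1{n_x}\sum_{i:\,x_i=x}\xi_i(s)+O_p(n^{-3/4}\log n),\qquad\xi_i(s)=\frac{\tau-\mathbb I\{\eta_i(s)\le0\}}{f_x(0;s)}.$$

The interpolated remainder has $*$-norm $O_p(n^{-3/4}\log n/\omega(2^{-J}))=o_p(n^{-1/2})$. Since $\dot m_x$ is Lipschitz, the error from interpolating $m_x$ has $*$-norm $O(2^{-3J/2}/J)=o(n^{-1/2})$.

The $\xi_i$ are centered and bounded, with $\mathbb E|\xi_i(s)-\xi_i(r)|^2\le C|s-r|$. Put $Z=n_x^{-1/2}\sum\xi_i$. For $j\le J$ and $\lambda\ge1$, Bernstein's inequality shows that the increment of $Z$ over a dyadic interval of length $2^{-j}$ exceeds $\lambda(j+1)2^{-j/2}$ with probability at most $2e^{-c\lambda(j+1)}$. The sum of these probabilities over all such intervals tends to zero as $\lambda\to\infty$, uniformly in $n$.

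Outside these events, the $j$-th layer in the tent-function expansion of the interpolant has supremum $O(\lambda(j+1)2^{-j/2})$ and Lipschitz constant $O(\lambda(j+1)2^{j/2})$. Summing the layers gives the modulus $C\lambda\omega$. This proves the first claim and gives tightness in $C^\sigma$. Finite-dimensional convergence follows from the central limit theorem and mean-square continuity. ∎

**Proof of Theorem 3.** (i) By the definition of the pilot, $\max_x\|\tilde m_x-m_x\|_*\le2\max_x\|\hat m_x-m_x\|_*$. Apply (4) and Lemma 5.

(ii) On a fixed nondegenerate interval, a function with supremum $t\le1$ and a Lipschitz derivative has derivative $O(\sqrt t)$. Hence $\|\tilde\beta-\beta\|_{C^1}=O_p(n^{-1/4})$, and $\dot{\tilde g}-\dot g=O_p(n^{-1/4})$ uniformly on the range of every nonconstant $z_x$. Every level used by a match lies in such a range.

With probability tending to one, step (iii) therefore rejects the finitely many charts that precede the first valid chart, and accepts that chart. Put

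$$d_k=\dot{\tilde g}(\tilde z_{x_k}),\qquad w_k=\int_0^1\dot g\big(tz_{x_k}+(1-t)z_{x_k'}\circ\tilde\theta_k\big)\,dt.$$

Since $\tilde T_k\tilde\beta=0$, we have $\tilde\Delta_km=w_k\tilde T_k(\beta-\tilde\beta)$. By (3) and (R1),

$$\hat\beta-\beta=\mathcal R_{\tilde\beta}\{\tilde\Delta_k(\hat m-m)/d_k\}_k+\mathcal R_{\tilde\beta}\{(w_k/d_k-1)\,\tilde T_k(\beta-\tilde\beta)\}_k.$$

Consider the second term. The factor $w_k/d_k-1$ has supremum $O_p(n^{-1/4})$ and Lipschitz constant $O_p(1)$. The other factor has supremum $O_p(n^{-1/2})$ and Lipschitz constant $O_p(n^{-1/4})$. Their product has supremum $O_p(n^{-3/4})$ and Lipschitz constant $O_p(n^{-1/2})$. Its $C^{1/2}$ norm is thus $O_p(n^{-5/8})$, and the term is negligible.

The first term, multiplied by $\sqrt n$, converges to $\mathbb G_1$ by Lemma 5, (R2) and the continuous mapping theorem. The convergence is joint with that of $\sqrt n(\hat m-m)$.

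(iii) We first check that $\mathcal S_\beta f(z)$ is jointly continuous in $(\beta,f,z)$, for coefficients from $\Theta_M$ and continuous $f$. Since $\dot z_x$ is uniformly Lipschitz, a root of $z_x(s)=z$ with slope $v$ has no other root within distance $c|v|$. The sum of $|v|$ over the roots is therefore bounded. Roots with $|v|\le t$, or within $t$ of an endpoint, thus contribute $O(t)\|f\|_\infty$. After a continuous cutoff removes these roots, the remaining sum is continuous by the implicit function theorem. Letting $t\to0$ proves the claim. In particular, $\mathcal S_\beta1$ is bounded away from zero on $\mathcal J$.

Write $\hat z_x=\bar x^\top\hat\beta$. By (3), $\hat g-g=\mathcal S_{\tilde\beta}F/\mathcal S_{\tilde\beta}1$, where

$$F_x=(\hat m_x-m_x)+\{g(z_x)-g(\hat z_x)\}+\{(g-\tilde g)(\hat z_x)-(g-\tilde g)(\tilde z_x)\}.$$

If $z_x$ is nonconstant, the last bracket is $O_p(n^{-3/4})$, so $\sqrt nF_x\Rightarrow\mathbb B_x-\dot g(z_x)\bar x^\top\mathbb G_1$, jointly over such $x$. If $z_x$ is constant, then $F_x=O_p(n^{-1/2})$ and the total weight of that cell tends to zero. The continuous mapping theorem gives (iii).

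Both limits are bounded linear images of $\mathbb B$, so they are centered Gaussian. ∎

**Proof of Theorem 4.** The supremum norm of a nonzero centered Gaussian process with continuous paths on a compact set has a continuous distribution function (Tsirelson 1975). By Theorem 3, $\sqrt n\|\hat\psi-\psi\|_\infty$ therefore has a continuous limit law. For independent and identically distributed data, this condition and $n_0\to\infty$, $n_0/n\to0$ imply that the subsampling distribution is consistent and that its quantile gives asymptotically exact coverage (Politis et al. 1999, Chapter 2). The level of the test follows. Consistency holds because the band shrinks uniformly to $\psi$. ∎
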